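\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algcompatible}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mh}{\widehat{\mathcal{M}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mx}{\bigtimes\nolimits_j}

\title{Optimal error bounds for structure-preserving\\ Tucker decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much accuracy is lost when the core of a Tucker decomposition must be a subtensor of the data. For order $N$, mode size $n$, target rank $r$ and core side $\ell=r+p$, the bound of Saibaba, Minster and Kilmer loses a factor $(1+4\ell(n-\ell))^N$ in the squared error. We give a randomized algorithm that loses $1+\gamma_1\cdots\gamma_N$, where $\gamma_j$ depends only on the subspace retained in mode $j$. It is at most $\max\{1,\rho\}$, with $\rho=r(n-\ell)/((p+1)(n-r))$, and can be much smaller. We then prove that, for every family of subspaces, no choice of indices and factor matrices improves on this product by more than a polynomial factor. For fixed $N\ge4$, the worst-case factor is $(1+o(1))r^N$ without oversampling. When $r$ and $\ell$ are proportional to $n$, it changes from exponential in $N$ to at most $2$ at $\ell\sim2r-r^2/n$.
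\end{abstract}

\section{Introduction}
Sampling a function of $N$ variables on a product grid produces a tensor $\M\in\R^{n\times\dots\times n}$ that is usually too large to keep. This paper concerns compressed representations of the form
\begin{equation}\label{eq:sub}
\Mh=[\M(J_1,\dots,J_N);A_1,\dots,A_N],\qquad |J_j|=\ell,\quad A_j\in\R^{n\times\ell}.
\end{equation}
We call these \emph{subtensor approximations}; they are also known as structure-preserving or core interpolative decompositions. The core consists of function values, and it inherits properties such as sparsity and nonnegativity. Our goal is to find out what this restriction costs.

Building on \cite{MSK}, Saibaba, Minster and Kilmer \cite{SMK} compute \eqref{eq:sub} by applying a randomized range finder and a strong rank-revealing QR factorization in each mode. Let $\tau_j^2=\sum_{i>r}\sigma_i^2(M_{(j)})$ be the tail of the $j$th unfolding. For $\ell=r+p<n$ and $p\ge2$, their Theorem~1 states that
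\begin{equation}\label{eq:old}
\E\|\M-\Mh\|_F\le\Big(1+\frac r{p-1}\Big)^{1/2}\sum_{j=1}^Ng^j\tau_j,\qquad g=\sqrt{1+4\ell(n-\ell)}.
\end{equation}
The strongest later bound that we have found in the literature is due to Zhang, Fornace and Lindsey \cite[Example 2.4]{ZFL}. Their adaptive sequential method has expected error at most $c(1+c)^{N-1}$ times the best Tucker error, where $c^2=1+r/(p+1)$. This removes the dependence on $n$, but the factor is at least $2^{N-1}$ however large $p$ is. They point out this exponential growth, and give no lower bound for it.

Much more is known for matrices. Volume sampling selects $r+p$ rows with squared error ratio $1+r/(p+1)$ \cite{DRVW,GS}, and it gives the best known bounds on the Frobenius norm of the pseudoinverse of a submatrix \cite{AB,KO}. For $p=0$, adaptive randomized pivoting \cite{CK} attains the ratio $1+r$ using only a basis of the dominant subspace; see also \cite{DW,Ep}. Lower bounds are known for row selection \cite{DRVW,GS} and for tensor decompositions built from fibers \cite{SWZ}. They do not carry over to \eqref{eq:sub}, because the factors $A_j$ are unrestricted and may depend on all of $\M$. For $N=2$, in fact, free factors recover the truncated SVD \cite{ZFL}.

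\paragraph{Contributions and Contents.} We attach an \emph{amplification constant} $\gamma(U)$ to each $n\times r$ orthonormal basis $U$, and show that it is the correct replacement for $g^2$. Throughout,
\begin{equation}\label{eq:rho}
\rho=\frac{r}{p+1}\cdot\frac{n-\ell}{n-r},\qquad \bar\rho=\max\{1,\rho\}.
\end{equation}
\begin{enumerate}
\item We give an algorithm that treats the modes independently and loses a factor $1+\prod_j\gamma(U_j)$ in the squared error (Theorem~\ref{thm:upper}). In particular, \eqref{eq:old} holds for it with $(1+\bar\rho^{\,j})^{1/2}$ in place of $g^j$. With no oversampling, the factor can be $2$ where volume sampling loses $1+r^N$.
\item We prove a converse for \emph{every} family of subspaces: no subtensor approximation, however it is computed, can guarantee a factor smaller than $\prod_j\gamma(U_j)$ by more than a polynomial in $n$ and $N$ (Theorem~\ref{thm:lower}). This is our main result. To our knowledge it is the first published lower bound of this kind for unrestricted factors.
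\item We show that the explicit factor $\rho^N$ is asymptotically attained for each fixed $N\ge4$ (Theorem~\ref{thm:sharp}), and we locate the amount of oversampling at which the exponential growth disappears.
\end{enumerate}
Section~\ref{sec:back} fixes notation and lists the results we quote. Section~\ref{sec:alg} contains the algorithm and its analysis, and Section~\ref{sec:opt} the lower bounds. The longer proofs are in the appendices.

\section{Background}\label{sec:back}
\subsection{Tensor notation}
We assume $N\ge2$ and $1\le r\le\ell=r+p<n$, and write $[n]=\{1,\dots,n\}$. The tensor $\M\mx X_j$ is obtained by applying $X_j$ along mode $j$ for all $j\in[N]$; on vectorized tensors this is the Kronecker product $\bigotimes_jX_j$. Thus $[\G;A_1,\dots,A_N]=\G\mx A_j$. A matrix is \emph{$\ell$-sparse} if it has at most $\ell$ nonzero columns. The subtensor approximations of $\M$ are exactly the tensors $\M\mx\Pi_j$ with $\ell$-sparse $\Pi_j\in\R^{n\times n}$.

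The matrices $U,U_1,\dots,U_N\in\R^{n\times r}$ have orthonormal columns. We set $P_j=U_jU_j^\top$ and $\sP\M=\M\mx P_j$. The best Tucker error of rank $(r,\dots,r)$ is
\[
\operatorname{opt}(\M)=\min_{U_1,\dots,U_N}\|\M-\sP\M\|_F .
\]
Finally, $I_K=I(:,K)$, and $e_t(H)$ is the $t$th elementary symmetric polynomial of the eigenvalues of $H$.

\subsection{Randomized matrix algorithms}
The randomized SVD of $X$ draws a standard Gaussian matrix $\Omega$ with $r+q\le n$ columns, where $q\ge2$. It computes an orthonormal basis $Q$ from a thin QR factorization of $X\Omega$, and returns the $r$ leading left singular vectors $U$ of $QQ^\top X$. It satisfies \cite{HMT,BDM,MSK}
\begin{equation}\label{eq:rsvd}
\E\|X-UU^\top X\|_F^2\le\Big(1+\frac r{q-1}\Big)\sum_{i>r}\sigma_i^2(X).
\end{equation}

\subsection{Tools for the lower bounds}
In the following facts, $c>0$ is an absolute constant.
\begin{itemize}
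\item[(F1)] A family of $s$ real polynomials of degree at most $\Delta$ in $d$ variables has at most $(8e\Delta s)^d$ sign patterns in $\{-,0,+\}^s$ \cite{Wa,GJ}.
\item[(F2)] If $z$ has independent uniform signs, then $|z^\top Fz-\tr F|>u$ has probability at most $2\exp(-c\min\{u^2/\|F\|_F^2,u/\|F\|_2\})$ \cite{RV}.
\item[(F3)] A function on $SO(k)$ that is $a$-Lipschitz in the Frobenius norm differs from its Haar mean by more than $u$ with probability at most $2\exp(-cku^2/a^2)$ \cite{Me}.
\item[(F4)] A standard Gaussian $t\times m$ matrix $G$ has $\E\|G\|_2^4=O((t+m)^2)$. If $m=t+p$ with $p\ge4$, then $\E\|G^\dagger\|_F^2=t/(p-1)$, and $\|G^\dagger\|_2\ge ue\sqrt m/(p+1)$ has probability at most $u^{-(p+1)}$ for $u\ge1$ \cite[Section 10.1]{HMT}.
\end{itemize}

\section{Tensor compression with optimal index selection}\label{sec:alg}
The factor $g$ in \eqref{eq:old} bounds the norm of a single interpolation operator. We use a random operator instead and bound its second moment, which is what multiplies across independent modes.

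\subsection{The amplification constant}
Let $\mathcal B(U)$ be the set of $\ell$-sparse matrices $B\in\R^{r\times n}$ with $BU=I$. Such a matrix recovers the coordinates of a vector in the range of $U$ from $\ell$ of its entries. Define
\[
\gamma(U)=\inf\|\E B^\top B\|_2,
\]
where the infimum is over random matrices $B$ with finitely many values, all in $\mathcal B(U)$. Related randomized designs for least squares are studied in \cite{DCMW,CD}.

\begin{lemma}\label{lem:dual}
The infimum is attained by a solution of a semidefinite program with $O\big(\binom n\ell\big)$ blocks. Moreover,
\begin{equation}\label{eq:dual}
\gamma(U)=\max_{X\in\R^{n\times n},\ \|X\|_F=1}\ \inf_{B\in\mathcal B(U)}\|BX\|_F^2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:vol}
For every positive definite $\Sigma$, one can sample $B\in\mathcal B(U)$ in polynomial time so that $\E\tr(B\Sigma B^\top)\le\bar\rho\tr\Sigma$. Consequently, $1\le\gamma(U)\le\bar\rho\le r$.
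\end{lemma}

Lemma~\ref{lem:vol} adapts the volume sampling argument of \cite{GS}, keeping the dependence on $n$ as in \cite{AB}. We use it as a tool and do not count it among our contributions.

\subsection{The algorithm}
Algorithm~\ref{alg} has the same outline as Method~1 of \cite{SMK}. It differs in truncating each basis to $r$ columns and in replacing the pivoted QR factorization by a random draw.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE tensor $\M$ of order $N$, target rank $r$, core side $\ell=r+p$ with $p\ge0$
\ENSURE subtensor approximation $\Mh=[\G;A_1,\dots,A_N]$
\FOR{$j=1,\dots,N$}
\STATE Compute a basis $U_j\in\R^{n\times r}$, for example by the randomized SVD of $M_{(j)}$
\STATE Independently draw $B_j\in\mathcal B(U_j)$ from a distribution attaining $\gamma(U_j)$
\STATE Take $\ell$ indices $J_j$ covering the nonzero columns of $B_j$; set $A_j=U_jB_j(:,J_j)$
\ENDFOR
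\STATE Extract $\G=\M(J_1,\dots,J_N)$
\end{algorithmic}
\caption{Structure-preserving decomposition with optimal index selection}\label{alg}
\end{algorithm}

\paragraph{Error Analysis.} The next theorem and the two lemmas are proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $\gamma_j=\gamma(U_j)$. Conditionally on the bases, Algorithm~\ref{alg} satisfies
\begin{align}
\E\|\M-\Mh\|_F^2&\le(1+\gamma_1\cdots\gamma_N)\,\|\M-\sP\M\|_F^2,\label{eq:a}\\
\E\|\M-\Mh\|_F&\le\sum_{j=1}^N(1+\gamma_1\cdots\gamma_j)^{1/2}\,\|(I-P_j)M_{(j)}\|_F.\label{eq:b}
\end{align}
If the bases come from the randomized SVD with $r+q$ columns, then
\begin{equation}\label{eq:c}
\E\|\M-\Mh\|_F\le\Big(1+\frac r{q-1}\Big)^{1/2}\sum_{j=1}^N(1+\bar\rho^{\,j})^{1/2}\,\tau_j .
\end{equation}
\end{theorem}

With $q=p$, the sketch and the core have the same sizes as in \eqref{eq:old}. Every coefficient in \eqref{eq:c} is smaller, since $1+r^j<g^{2j}$. If $p\ge(r-1)(1-r/n)$, then $\bar\rho=1$, and $g^j$ is replaced by $\sqrt2$. This covers the parameters $n=27$, $r=p=5$, $N=4$ discussed in \cite{SMK}, for which $g^N\approx4.6\times10^5$.

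For $p=0$ the output agrees with $\M$ on the core, but for $p>0$ it need not. If that property is required, a variant in Appendix~\ref{app:upper} has $A_j(J_j,:)=I$. It satisfies \eqref{eq:c} with the coefficients $1+\max\{1,r/(p+1)\}^{j/2}$, which are also below $g^j$.

\subsection{Computational cost}
The bases cost $O(N(r+q)n^N)$ flops. The selection step does not access the tensor, and the size of its semidefinite program does not depend on $N$. That size is exponential in $\ell$, however. If only the explicit bound is needed, matrix multiplicative weights \cite{AK} gives a polynomial alternative.

Put $\eps=1/(6N)$, $\beta=(1+\eps)^2\bar\rho$, $\eta=\eps^2/(n\beta)$ and $T_0=0$. In round $k$, let
\[
\Sigma=e^{\eta T_{k-1}}/\tr e^{\eta T_{k-1}}+(\eps/n)I .
\]
Sample from Lemma~\ref{lem:vol} until $\tr(B\Sigma B^\top)\le\beta$, and set $T_k=T_{k-1}+B^\top B$. By Markov's inequality a round takes $O(N)$ trials on average. The accepted matrix has $\|\eta B^\top B\|_2\le\eps$, so $e^{\eta B^\top B}\preceq I+(1+\eps)\eta B^\top B$. The Golden--Thompson inequality then gives
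\[
\eta\|T_k\|_2\le\log\tr e^{\eta T_k}\le\log n+k(1+\eps)\eta\beta .
\]
After $k=\lceil\eps^{-3}n\log n\rceil$ rounds, a uniformly chosen accepted matrix has $\|\E B^\top B\|_2\le(1+\eps)^4\bar\rho$. Since $(1+\eps)^{4N}<2$, Theorem~\ref{thm:upper} holds with $2\bar\rho^{\,j}$ in place of $\gamma_1\cdots\gamma_j$ and $\bar\rho^{\,j}$. The expected selection cost is polynomial in $n$ and $N$.

\subsection{Comparison with volume sampling}
The constant $\gamma(U)$ can be far below $\bar\rho$. Let $p=0$, and suppose that all $r\times r$ minors of $U$ are nonzero. Adaptive randomized pivoting then has
\[
\E B^\top B=UU^\top+r(I-UU^\top);
\]
see \cite{DW,CK} or the proof of Lemma~\ref{lem:vol}. Used independently in each mode, it therefore has worst-case factor exactly $1+r^N$ in \eqref{eq:a}. Both examples below have nonzero minors.

\paragraph{Trigonometric polynomials.} Let $r$ be an odd divisor of $n$. Let $U$ span the trigonometric polynomials of degree at most $(r-1)/2$ on $n$ equispaced points. For a uniformly shifted equispaced subgrid $J$ of $r$ points, $B^\top B=(n/r)I_JI_J^\top$ has mean $I$. Thus $\gamma(U)=1$, and the factor in \eqref{eq:a} is $2$.

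\paragraph{Generic subspaces on fine grids.} For fixed $r$ and Haar distributed $U$, we have $\gamma(U)\to1$ in probability as $n\to\infty$. To see this, write $U=X(X^\top X)^{-1/2}$ with Gaussian rows $x_i$, so that $\|X\|_2^2=(1+o(1))n$. Partition the unit sphere into finitely many cells of positive measure and diameter at most $\eps/\sqrt r$. Draw a Haar orthonormal basis of $\R^r$. For each of its vectors, choose a row whose direction lies in the same cell, with probability proportional to $\|x_i\|^2$. The normalized rows form a matrix within $\eps$ of an orthogonal one, so
\[
B^\top B\preceq(1-\eps)^{-2}\|X\|_2^2\operatorname{diag}\big(\mathbf 1_{i\in J}/\|x_i\|^2\big).
\]
The law of large numbers in each cell gives $\Pr(i\in J\mid X)=(1+o(1))\|x_i\|^2/n$, uniformly in $i$. Hence $\gamma(U)\le(1-\eps)^{-2}+o(1)$ for every $\eps\in(0,1)$.

\section{Optimality of the error bound}\label{sec:opt}
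In this section the index sets and factor matrices are arbitrary. They may be chosen with full knowledge of $\M$, and the factors need not interpolate or have any relation to the bases $U_j$.

\subsection{A converse for every family of subspaces}
\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. For all $U_1,\dots,U_N$ there is a tensor $\M\ne\sP\M$ such that every subtensor approximation \eqref{eq:sub} satisfies
\[
\|\M-\Mh\|_F\ge\left[\left(\frac{\gamma(U_1)\cdots\gamma(U_N)}{CN^2r^5\,n\log n}\right)^{1/2}-1\right]\|\M-\sP\M\|_F .
\]
\end{theorem}

Thus the product in \eqref{eq:a} belongs to the problem itself. The proof, in Appendix~\ref{app:lower}, adds a large random signal to a random residual. The signal forces the factors to act almost as left inverses of the $U_j$. These amplify the residual, and the factors have too few parameters to cancel it.

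\subsection{The worst case}
Let $\gamma_*=\sup_U\gamma(U)$, and define the best possible ratio
\[
\kappa_N=\sup_{\operatorname{opt}(\M)>0}\ \inf_{\Mh}\ \frac{\|\M-\Mh\|_F^2}{\operatorname{opt}(\M)^2}.
\]
Both depend on $n$, $r$ and $p$. Applying \eqref{eq:a} with optimal bases gives
\begin{equation}\label{eq:kappa}
\kappa_N\le1+\gamma_*^N\le1+\bar\rho^{\,N}.
\end{equation}
The next two results are proved in Appendix~\ref{app:sharp}.

\begin{corollary}\label{cor}
For all $n,r,p$ we have $\lim_{N\to\infty}\kappa_N^{1/N}=\gamma_*$. In particular, either $\kappa_N\le2$ for all $N$, or $\kappa_N$ grows exponentially. Moreover, $\max\{1,\rho/4\}\le\gamma_*\le\max\{1,\rho\}$, and $\gamma_*=r$ if $p=0$.
\end{corollary}

\begin{theorem}\label{thm:sharp}
For $N\ge4$ and $\eps\in(0,1)$ there is a number $p_0=p_0(N,\eps)$ such that
\[
\kappa_N\ge(1-\eps)\rho^N\qquad\text{and}\qquad\gamma_*\ge(1-\eps)\rho
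\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $p=0$ and $r\ge p_0$;
\item[(ii)] $p_0\le p\le r$ and $n-\ell\ge\eps p$.
\end{enumerate}
\end{theorem}

Case (i) and \eqref{eq:kappa} give $\kappa_N=(1+o(1))r^N$ as $r\to\infty$, uniformly in $n>r$. Since $\kappa_N$ is nonincreasing in $p$, case (ii) shows that the order $r^N$ persists for any fixed $p$ when $n\ge2r$.

Now let $n\to\infty$ with $r/n\to\alpha$ and $\ell/n\to\beta$, where $0<\alpha<\beta<1$. Then $\rho$ tends to $\alpha(1-\beta)/((\beta-\alpha)(1-\alpha))$, which equals $1$ at $\beta=2\alpha-\alpha^2$. For all large $n$, Corollary~\ref{cor} and Theorem~\ref{thm:sharp} give a sharp threshold:
\begin{itemize}
\item if $\beta>2\alpha-\alpha^2$, then $\kappa_N\le2$ for every $N$;
\item if $\beta<2\alpha-\alpha^2$, then $\kappa_N$ grows exponentially in $N$.
\end{itemize}

\section{Conclusions and future work}
The price of a subtensor core is a product of one-mode amplification constants. An algorithm with independent modes attains this product, and no method improves on it by more than a polynomial factor. Several questions remain. We have not optimized the polynomial in Theorem~\ref{thm:lower}, and the proof of Theorem~\ref{thm:sharp} does not cover $N=3$. Our polynomial-time selection is only guaranteed to approach $\bar\rho$, so an efficient approximation of $\gamma(U)$ would be useful. We have also not tested the algorithm numerically.

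\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Assign to each value of $B$ a set $J$ of $\ell$ indices covering its nonzero columns. Replacing $B$ by $\E[B\mid J]$ preserves membership in $\mathcal B(U)$ and does not increase $\E B^\top B$ in the semidefinite order. So we may assume that $B=B_J$ with probability $\pi_J$. In terms of $Y_J=\pi_JB_J$, the problem is to minimize $\gamma$ over probability vectors $\pi$, matrices $Y_J$ supported on the columns $J$, and symmetric $Z_J$, subject to
\[
Y_JU=\pi_JI,\qquad\begin{bmatrix}Z_J&Y_J^\top\\Y_J&\pi_JI\end{bmatrix}\succeq0,\qquad\sum_JZ_J\preceq\gamma I .
\]
The sublevel sets are compact, so the minimum is attained.

The matrices $\E B^\top B$ form a convex set, and the matrices $\Sigma\succeq0$ of trace one form a compact convex set. The minimax theorem gives $\gamma(U)=\sup_\Sigma\inf_B\tr(B\Sigma B^\top)$. The supremum is attained by upper semicontinuity. Writing $\Sigma=XX^\top$ yields \eqref{eq:dual}.
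\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vol}]
Let $[U\ W]$ be orthogonal, and put
\[
m=n-r,\qquad t=m-p,\qquad S=W^\top\Sigma W,\qquad H=WS^{-1}W^\top .
\]
Draw a set $K$ of $t$ indices with probability $\det H(K,K)/e_t(H)$; this takes polynomial time \cite{KT}. Set
\[
Y=I_KH(K,K)^{-1}I_K^\top,\qquad\Pi=I-YH,\qquad B=U^\top\Pi .
\]
Then $\Pi U=U$ and $\Pi I_K=0$, so $B\in\mathcal B(U)$. Since $H\Sigma H=H$ and $YHY=Y$,
\begin{equation}\label{eq:expand}
\Pi\Sigma\Pi^\top=\Sigma-YH\Sigma-\Sigma HY+Y .
\end{equation}
Differentiating $e_t(H)=\sum_K\det H(K,K)$ with respect to $H$ gives
\[
\sum_KI_K\operatorname{adj}(H(K,K))I_K^\top=\sum_{k=0}^{t-1}(-1)^ke_{t-1-k}(H)H^k .
\]
The left side equals $e_t(H)\E Y+Y_0$, where $Y_0\succeq0$ collects the terms with $H(K,K)$ singular. We have $\tr(HY_0)=0$, and hence $Y_0H=0$. As $U^\top H=0$, it follows that
\[
U^\top(\E Y)H=0,\qquad\tr(U^\top\E Y\,U)\le r\xi,\qquad\text{where }\xi=e_{t-1}(H)/e_t(H).
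\]
By Newton's inequalities,
\[
\xi=\frac{e_{p+1}(S)}{e_p(S)}\le\frac{m-p}{(p+1)m}\tr S .
\]
Now \eqref{eq:expand} gives $\E\tr(B\Sigma B^\top)\le\tr(U^\top\Sigma U)+\rho\tr S\le\bar\rho\tr\Sigma$. Taking $\Sigma=XX^\top+\eps I$ and letting $\eps\to0$ in \eqref{eq:dual} shows that $\gamma(U)\le\bar\rho$. The bound $\gamma(U)\ge1$ follows from $BU=I$.

If $p=0$, the complement $J$ of $K$ has probability $\det U(J,:)^2$ for every $\Sigma$. If these minors are all nonzero, then $Y_0=0$, and $\E\tr(B\Sigma B^\top)=\tr(U^\top\Sigma U)+r\tr S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The output is $\Mh=\M\mx(U_jB_j)$, and this map fixes $\sP\M$. With $\cE=\M-\sP\M$, we therefore have $\M-\Mh=\cE-\cE\mx(U_jB_j)$. The two terms are orthogonal, so
\[
\|\M-\Mh\|_F^2=\|\cE\|_F^2+\|\cE\mx B_j\|_F^2 .
\]
By independence, $\E\bigotimes_jB_j^\top B_j\preceq\gamma_1\cdots\gamma_NI$. This proves \eqref{eq:a}.

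Next write $\cE=\sum_k\cE_k$, where $\cE_k=\M\times_k(I-P_k)\bigtimes_{j>k}P_j$. We have $\sP\cE_k=0$ and $B_jP_j=U_j^\top$, so the same argument gives
\[
\E\|\cE_k-\cE_k\mx(U_jB_j)\|_F^2\le(1+\gamma_1\cdots\gamma_k)\|\cE_k\|_F^2 .
\]
Since $\|\cE_k\|_F\le\|(I-P_k)M_{(k)}\|_F$, the triangle and Jensen inequalities yield \eqref{eq:b}. Lemma~\ref{lem:vol} and \eqref{eq:rsvd} then give \eqref{eq:c}.
\end{proof}

\paragraph{The interpolatory variant.} The matrix $\Pi$ above also satisfies $\Pi(J,:)=I(J,:)$. The adjugate sum has trace $(n-t+1)e_{t-1}(H)$, so $\tr(W^\top\E Y\,W)=(p+1)\xi$. Using $H\Sigma W=W$ in \eqref{eq:expand}, we get
\[
\E\tr(\Pi\Sigma\Pi^\top)\le\tr\Sigma+(r-p-1)\xi\le\max\{1,r/(p+1)\}\tr\Sigma .
\]
For fixed $J$ the constraints on $\Pi$ are affine. The proof of Lemma~\ref{lem:dual} therefore provides a distribution with $\E\Pi^\top\Pi\preceq\max\{1,r/(p+1)\}I$. Take $A_j=\Pi_j(:,J_j)$, and bound $\|\cE_k-\cE_k\mx\Pi_j\|_F$ by the triangle inequality, using $\Pi_jP_j=P_j$.

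\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We first show that a family of matrices with few parameters cannot cancel a random sign vector. No bound on the parameters is needed, which matters because the factor matrices may be arbitrarily large. Counting sign patterns for such a purpose is a standard device in learning theory \cite{GJ}.

Let $\varphi(x)=x/(1+x)$, which is increasing and subadditive for $x\ge0$, and let $\Phi(L)=\sum_i\varphi(\sigma_i^2(L))$. Below, $c_0,c_1,c_2$ are sufficiently large absolute constants, chosen in this order.

\begin{lemma}\label{lem:sign}
Let $L(\theta)$ be a matrix with $Q$ columns whose entries are polynomials of degree at most $\Delta$ in $\theta\in\R^d$, where $d,\Delta\ge1$. Let $\eps\in(0,1)$. With probability at least $3/4$, a uniform $z\in\{\pm1\}^Q$ satisfies
\[
\|L(\theta)z\|_2^2\ge(1-\eps)\Phi(L(\theta))-c_0\eps^{-1}d\log(2Q\Delta)\qquad\text{for all }\theta .
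\]
\end{lemma}
\begin{proof}
Put $F=I-(I+L^\top L)^{-1}$. Then $0\preceq F\preceq I$, $F\preceq L^\top L$ and $\tr F=\Phi(L)$. The entries of $F$ lie in $[-1,1]$. They are ratios of polynomials of degree at most $2Q\Delta$, with the positive denominator $\det(I+L^\top L)$.

Classify $\theta$ by comparing every entry of $F$ with every multiple of $Q^{-2}$ in $[-1,1]$. These are at most $3Q^4$ polynomial sign conditions, so by (F1) there are at most $(48e\Delta Q^5)^d$ classes. Within a class, both $z^\top Fz$ and $\tr F$ vary by at most $1$.

For one representative of each class, apply (F2) with $u=\eps\tr F+a/\eps$. We have $u^2\ge a\tr F\ge a\|F\|_F^2$ and $u\ge a\|F\|_2$, so the failure probability is at most $2e^{-ca}$. Take $a$ to be a large multiple of $d\log(2Q\Delta)$, and use a union bound.
\end{proof}

The next lemma reduces arbitrary factors to approximate left inverses. Given nonempty sets $V_j\subseteq[r]$, let $\mathcal I\subseteq[r]^N$ consist of the indices with $i_j\notin V_j$ for at least two values of $j$. A \emph{mode-$j$ fiber} of $[r]^N$ is a set of $r$ indices that differ only in position $j$. We call $B_1,\dots,B_N\in\R^{r\times n}$ \emph{$\eta$-admissible} if they are $\ell$-sparse and $\|B_jU_j-I\|_2\le\eta$ for all $j$.

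\begin{lemma}\label{lem:red}
Suppose that, for each $j$, the set $\mathcal I$ contains at least $h=c_1N^2rn\log n$ mode-$j$ fibers. Let $\eta\in(0,1)$ and $\delta>0$, and let $\cE$ satisfy
\begin{equation}\label{eq:hyp}
\|\cE\mx B_j(V_j,:)\|_F\ge\delta\qquad\text{for all $\eta$-admissible }B_1,\dots,B_N .
\end{equation}
Then there is a tensor $\M$ with $\M-\sP\M=\cE-\sP\cE$, all of whose subtensor approximations satisfy
\[
\|\M-\Mh\|_F\ge(1-\eta)\delta-\|\sP\cE\|_F .
\]
\end{lemma}
\begin{proof}
By scaling, assume $\delta=1$. Take $\M=\omega\,\G\mx U_j+\cE$, where $\omega$ is large and $\G$ has entries $\pm1$ on $\mathcal I$ and $0$ elsewhere. Constants in $O(\cdot)$ depend only on $r$ and $N$. For $\Mh=\M\mx\Pi_j$, put $B_j=U_j^\top\Pi_j$ and $C_j=B_jU_j$. The $B_j$ are $\ell$-sparse, and the error is at least the norm of
\begin{equation}\label{eq:R}
\mathcal R=(\Mh-\M)\mx U_j^\top=\omega\big(\G\mx C_j-\G\big)+\cE\mx B_j-\cE\mx U_j^\top .
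\end{equation}

\emph{Step 1: choice of the signs.} Let $D=(\bigotimes_jC_j-I)(:,\mathcal I)$, and let $b$ be the vectorization of $\cE\mx B_j-\cE\mx U_j^\top$. The vectorization of $\mathcal R$ is $[\omega D\ \ b]z$, where $z$ lists the signs of $\G$ followed by $1$. The matrix $[\omega D\ \ b]$ has at most $r^N+1$ columns, and has degree at most $N$ in the $Nrn$ entries of the $B_j$.

Choose $z$ by Lemma~\ref{lem:sign} with $\eps=1/2$, negating it if necessary so that its last entry is $1$. This fixes $\G$ for the given $\omega$. We need only consider approximations with $\|\mathcal R\|_F\le1$. For these, Lemma~\ref{lem:sign} gives
\[
\Phi(\omega D)\le\Phi([\omega D\ \ b])\le2+4c_0Nrn\log\big(2N(r^N+1)\big)<h/4 .
\]
So fewer than $h/2$ singular values of $D$ exceed $1/\omega$. There is therefore a matrix $D_0$ of rank less than $h/2$ with $\|D-D_0\|_2\le1/\omega$.

\emph{Step 2: the $C_j$ are almost scalar.} Fix $j\in[N]$ and $k\in[r]$, and write $\mathbf e_i$ for the coordinate vectors in mode $j$. Let $x$ range over the vectors in the other modes that are supported on the labels of the mode-$j$ fibers contained in $\mathcal I$. This space has dimension at least $h$. It therefore contains a unit vector with $D_0(\mathbf e_1\otimes x)=D_0(\mathbf e_k\otimes x)=0$. With $y=(\bigotimes_{i\ne j}C_i)x$, we obtain
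\[
\|C_j\mathbf e_i\otimes y-\mathbf e_i\otimes x\|_2\le1/\omega,\qquad i\in\{1,k\}.
\]
Contracting with $x$ gives $\|\alpha C_j\mathbf e_i-\mathbf e_i\|_2\le1/\omega$, where $\alpha=x^\top y$.

Put $a_j=C_j(1,1)$. The case $i=1$ shows that $|\alpha a_j-1|\le1/\omega$. For $\omega\ge2$ it follows that $a_j\ne0$ and $\|C_j\mathbf e_k/a_j-\mathbf e_k\|_2\le4/\omega$. Since $k$ was arbitrary, $C_j=a_j(I+O(1/\omega))$. Applying $D$ to a unit vector in the kernel of $D_0$ now gives $\prod_ja_j=1+O(1/\omega)$.

Multiplying the $B_j$ by scalars with product one leaves $\mathcal R$ unchanged. We may thus assume that $C_j=I+O(1/\omega)$ for all $j$. For large $\omega$, the $B_j$ are then $\eta$-admissible.

\emph{Step 3: the signal cannot cancel the residual.} Restrict \eqref{eq:R} to $V_1\times\dots\times V_N$, where $\G$ vanishes. There, each entry of $\G\mx C_j$ is a signed sum of at most $r^N$ products. By the definition of $\mathcal I$, each product contains at least two off-diagonal entries of the $C_j$, and so is $O(\omega^{-2})$. Hence \eqref{eq:hyp} gives
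\[
\|\mathcal R\|_F\ge1-\|\sP\cE\|_F-O(1/\omega).
\]
The constants do not depend on $\G$ or on the $B_j$, so one sufficiently large $\omega$ works for all approximations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $C=256c_2$. We may assume that the bracket in the theorem is positive. In particular $r\ge2$, since $\gamma(U_j)\le r$. Let $s$ be the least integer with $r^s\ge c_2N^2rn\log n$. Then $r^{s+3}\le c_2N^2r^5n\log n$, so positivity of the bracket also implies $N>s+3$. Put
\begin{equation}\label{eq:Gamma}
\Gamma=\prod_{j>s+3}\gamma(U_j)\ge\frac{\prod_{j=1}^N\gamma(U_j)}{c_2N^2r^5n\log n}.
\end{equation}
Choose sets $V_j$ and matrices $X_j$ of Frobenius norm one as follows:
\begin{itemize}
\item for $j\le3$, let $V_j=\{1\}$ and $X_j=U_j(:,1)$;
\item for $3<j\le s+3$, let $V_j=[r]$ and $X_j=U_j/\sqrt r$;
\item for $j>s+3$, let $V_j=[r]$, and let $X_j$ attain the maximum in \eqref{eq:dual} for $U_j$.
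\end{itemize}
For any $j$, we can fix the index $2$ in two of the first three modes other than $j$. Hence $\mathcal I$ contains at least $r^{N-3}\ge r^s\ge h$ mode-$j$ fibers.

Let $\cE=\Z\mx X_j$, where $\Z$ has independent uniform signs. Then $\E\|\cE\|_F^2=1$, so $\|\cE\|_F\le2$ with probability at least $3/4$. Set
\[
\eta=\frac1{4N},\qquad\lambda=\frac{\Gamma}{2r^s},\qquad L=\lambda^{-1/2}\bigotimes_jB_j(V_j,:)X_j .
\]
Suppose that the $B_j$ are $\eta$-admissible. The first three Kronecker factors are scalars of size at least $1-\eta$. Each of the next $s$ has $r$ singular values of size at least $(1-\eta)/\sqrt r$. For the remaining factors, $(B_jU_j)^{-1}B_j\in\mathcal B(U_j)$, and so
\[
\|B_jX_j\|_F^2\ge(1-\eta)^2\gamma(U_j).
\]
Let $\beta_i$ be the squared singular values of $\bigotimes_{j>s+3}B_jX_j$, multiplied by $(1-\eta)^{2(s+3)}/(\lambda r^s)$. Since $(1-\eta)^{2N}\ge1/2$, we have $\sum_i\beta_i\ge1$. By monotonicity and subadditivity of $\varphi$,
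\[
\Phi(L)\ge r^s\sum_i\varphi(\beta_i)\ge r^s/2 .
\]
Apply Lemma~\ref{lem:sign} with $\eps=1/2$, $d=Nrn$, $\Delta=N$ and $Q\le n^N$. With probability at least $3/4$, all $\eta$-admissible $B_j$ satisfy
\[
\|\cE\mx B_j(V_j,:)\|_F^2\ge\lambda\big(r^s/4-2c_0Nrn\log(2Nn^N)\big)\ge\lambda r^s/8=\Gamma/16 .
\]
Fix $\Z$ for which both events occur. Lemma~\ref{lem:red} gives $\M$ with $\|\M-\sP\M\|_F\le2$ and
\[
\|\M-\Mh\|_F\ge\sqrt\Gamma/8-2=2\big(\sqrt\Gamma/16-1\big)>0
\]
for every $\Mh$. Together with \eqref{eq:Gamma}, this is the claimed bound. Finally $\M\ne\sP\M$, since otherwise \eqref{eq:a} would give an exact approximation.
\end{proof}

\section{Proofs of Corollary~\ref{cor} and Theorem~\ref{thm:sharp}}\label{app:sharp}
We may construct examples with any mode size in $(\ell,n]$ and pad them with zeros. Indeed, discarding the added indices turns a subtensor approximation or an $\ell$-sparse left inverse for the padded example into one for the original, without increasing the error.

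\begin{lemma}\label{lem:W}
Let $[U\ W]$ be orthogonal. Let $BU=I$ and $B(:,K)=0$, where $|K|=t$. Then $W(K,:)$ has rank $t$, and the squared singular values of $BW$ dominate the numbers $\sigma_i(W(K,:))^{-2}-1$, $i\in[t]$. Here both lists are sorted and padded with zeros.
\end{lemma}
\begin{proof}
Write $U_K=U(K,:)$ and $W_K=W(K,:)$. The rows of $U$ outside $K$ have a left inverse, so their Gram matrix $I-U_K^\top U_K$ is invertible. Comparing that left inverse with the pseudoinverse gives
\[
BWW^\top B^\top=BB^\top-I\succeq(I-U_K^\top U_K)^{-1}-I .
\]
The nonzero eigenvalues of $U_K^\top U_K$ are those of $U_KU_K^\top=I-W_KW_K^\top$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The upper bound on the limit is \eqref{eq:kappa}. If $\gamma(U)>1$, then Theorem~\ref{thm:lower} with all $U_j=U$ gives $\liminf\kappa_N^{1/N}\ge\gamma(U)$. The diagonal tensor of ones shows that $\kappa_N\ge1/n$, which covers the case $\gamma_*=1$.

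Let $m=\min\{n-r,2p+1\}$ and $t=m-p$. By the Schur--Horn theorem, there is $W\in\R^{(r+m)\times m}$ with orthonormal columns and rows of equal norm. Complete it to an orthogonal matrix $[U\ W]$. For $B\in\mathcal B(U)$, Lemma~\ref{lem:W} and the inequality between the harmonic and arithmetic means give
\[
\|BW\|_F^2\ge t(r+m)/m-t=rt/m .
\]
By \eqref{eq:dual}, $\gamma_*\ge rt/m^2$. This is at least $\rho/4$ for either value of $m$, and it equals $r$ for $p=0$. The example for $p=0$ is the familiar one behind the matrix lower bound of \cite{DRVW}.
\end{proof}

To remove the factor $4$, we use a subspace for which all index sets behave like a typical one.

\begin{lemma}\label{lem:haar}
Fix $\eps\in(0,1)$. There is $\Lambda=\Lambda(\eps)$ such that the following holds for all large $p$. Let $\eps p\le t\le2p/\eps$, $p/4\le v\le3p/\eps^2$ and $m=t+p$, and put $f(\sigma)=\min\{\sigma^{-2}-1,\Lambda\}$. Then some $W_1\in\R^{(m+v)\times m}$ with orthonormal columns satisfies
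\[
\sum_{i=1}^tf\big(\sigma_i(W_1(K,:))\big)\ge(1-\eps)\,vt/p\qquad\text{whenever }|K|=t .
\]
\end{lemma}
\begin{proof}
Constants may depend on $\eps$. Let $W_1$ consist of $m$ columns of a Haar matrix in $SO(m+v)$, and fix $K$. Then $W_1(K,:)$ is distributed as $(G_1G_1^\top+G_2G_2^\top)^{-1/2}G_1$, where $G_1\in\R^{t\times m}$ and $G_2\in\R^{t\times v}$ are independent and standard Gaussian. The numbers $x_i=\sigma_i^{-2}-1$ are the eigenvalues of $(G_1G_1^\top)^{-1}G_2G_2^\top$. Up to zeros, they are the squared singular values of $G_1^\dagger G_2$. By (F4),
\[
\E\sum_ix_i=\frac{vt}{p-1},\qquad\E\sum_ix_i^2\le t\,\E\|G_1^\dagger\|_2^4\,\E\|G_2\|_2^4=O(p).
\]
We have $\min\{x,\Lambda\}\ge x-x^2/\Lambda$ and $vt/p\ge\eps p/4$. For a large constant $\Lambda$, the sum in the lemma therefore has mean at least $(1-\eps/2)vt/p$.

The function $f$ is Lipschitz on $[0,1]$. By Mirsky's inequality, the sum is an $O(\sqrt p)$-Lipschitz function of $W_1$. By (F3), it falls below $(1-\eps)vt/p$ with probability $e^{-\Omega(p^2)}$. There are at most $2^{m+v}=e^{O(p)}$ sets $K$, so a union bound finishes the proof.
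\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
It suffices to take $\eps\le1/8$ and to prove the bounds with $1-O_N(\eps)$ in place of $1-\eps$.

\emph{Common construction.} In each case we will choose $t\ge1$ such that $m=t+p\le\min\{n-r,3r/\eps\}$. We will also choose an orthogonal matrix $[U_0\ W_0]$ of order $r_0+m$, where $U_0$ has $r_0\le(1-\eps)r$ columns. With mode size $r+m$, set
\[
U_j=U=\begin{bmatrix}U_0&0\\0&I_{r-r_0}\end{bmatrix},\qquad W=\begin{bmatrix}W_0\\0\end{bmatrix},\qquad V_j=[r_0],\qquad\cE=\Z\mx W,
\]
where $\Z$ is a sign tensor. Then $\sP\cE=0$ and $\|\cE\|_F^2=m^N$. The set $\mathcal I$ contains at least $(\eps r)^2r^{N-3}\ge\eps^2r^3$ fibers in each mode. This exceeds $h=O_{N,\eps}(r^2\log r)$ for large $r$. If \eqref{eq:hyp} holds with $\eta=\eps$, Lemma~\ref{lem:red} thus gives
\begin{equation}\label{eq:goal}
\kappa_N\ge(1-\eps)^2\delta^2/m^N .
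\end{equation}

Let $B$ be $\ell$-sparse with $\|BU-I\|_2\le\eps$. Its last $r-r_0$ columns are columns of the invertible matrix $BU$, so they are nonzero. Hence $B$ vanishes on a set $K$ of $t$ columns among the first $r_0+m$. Put $B'=B([r_0],[r_0+m])$. Then $B'U_0$ is a principal block of $BU$, so $\|B'U_0-I\|_2\le\eps$. Lemma~\ref{lem:W}, applied to $(B'U_0)^{-1}B'$, shows that $W_0(K,:)$ has rank $t$. It also shows that the squared singular values of $B([r_0],:)W=B'W_0$ dominate the numbers
\begin{equation}\label{eq:dom}
(1-\eps)^2\big(\sigma_i(W_0(K,:))^{-2}-1\big),\qquad i\in[t].
\end{equation}

\emph{Case (i).} Take $m=t=1$, $r_0=\lfloor(1-\eps)r\rfloor$ and $\Z=1$, and let $W_0$ be the constant unit vector. The number in \eqref{eq:dom} is $(1-\eps)^2r_0$, so \eqref{eq:hyp} holds with $\delta^2=((1-\eps)^2r_0)^N$. Since $\rho=r$, the claims follow from \eqref{eq:goal} and Corollary~\ref{cor}.

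\emph{Case (ii).} Set
\[
t=\min\{n-\ell,\lceil p/\eps\rceil\},\qquad k=\lceil\eps r/m\rceil,\qquad v=\lfloor(1-2\eps)r/k\rfloor .
\]
Since $p\le r$, we have $\eps r/m\le k\le2r/p$. For large $p$, the numbers $t$ and $v$ therefore satisfy the assumptions of Lemma~\ref{lem:haar}, and $kv\ge(1-3\eps)r$. Also $t/m\ge(1-\eps)(n-\ell)/(n-r)$. With $\mu=(1-\eps)vt/p$, it follows that
\begin{equation}\label{eq:mu}
k\mu/m\ge(1-O(\eps))\rho .
\end{equation}
Take $W_1$ from Lemma~\ref{lem:haar}, and form $W_0$ by repeating each row $k$ times and dividing by $\sqrt k$. Then $r_0=kv+(k-1)m\le(1-\eps)r$, as required.

A set $K$ for which $W_0(K,:)$ has rank $t$ contains no two copies of the same row. For $\eps$-admissible $B_j$, define the $m\times m$ matrices
\[
R_j=\big((B_j'W_0)^\top B_j'W_0\big)^{1/2}\big/\big((1-\eps)\sqrt k\big).
\]
By \eqref{eq:dom} and the inequality $k\sigma^{-2}-1\ge kf(\sigma)$, the squared singular values of $R_j$ dominate $t$ numbers in $[0,\Lambda]$ whose sum is at least $\mu$. In particular, $\|BW\|_F^2\ge(1-\eps)^2k\mu$ for all $B\in\mathcal B(U)$. With \eqref{eq:dual} and \eqref{eq:mu}, this proves the bound on $\gamma_*$.

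Finally, put $\lambda=\Lambda^N/\eps$, and choose $\Z$ by applying Lemma~\ref{lem:sign} to $L=\lambda^{-1/2}\bigotimes_jR_j$. The parameters are now the $Nm^2$ entries of the $R_j$. For $0\le y\le\Lambda^N$ we have $\lambda\varphi(y/\lambda)\ge(1-\eps)y$, so admissible $B_j$ give $\lambda\Phi(L)\ge(1-\eps)\mu^N$. Therefore
\[
\|\Z\mx R_j\|_F^2\ge(1-\eps)^2\mu^N-O_{N,\eps}(p^2\log p)\ge(1-\eps)^3\mu^N
\]
for large $p$, because $\mu\ge\eps p/8$. Thus \eqref{eq:hyp} holds with $\delta^2=(1-\eps)^{2N+3}(k\mu)^N$. Substituting into \eqref{eq:goal} and using \eqref{eq:mu} completes the proof.
\end{proof}

\end{document}
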